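\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\TP}{\mathrm{TP}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title[Permanents and order statistics]{Permanents and order statistics: the Rinott--Saks conjecture for large matrices with comparable entries}
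\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In connection with their extension of the Ahlswede--Daykin inequality to $2n$ functions, Rinott and Saks conjectured that $\perm A\le\perm B$ for any nonnegative $n\times n$ matrices such that $\prod_i a_{i,y_i}\le\prod_i b_{i,y_{n:i}}$ for all $y\in\{1,\dots,n\}^n$. Here $y_{n:1}\le\dots\le y_{n:n}$ are the order statistics of $y$. We prove the conjecture when the entries of $A$ lie in an interval $[\de,1]$ with $\de>0$ and $n\ge n_0(\de)$, with no further condition on $B$. We also prove it for every $n$ when $A$ or $B$ is totally positive of order $2$, when $B$ is a $0$--$1$ matrix, and when the entries of $A$ lie in $[1-c,1]$ for a certain absolute constant $c>0$. Applications are given to rearrangements, to systems of distinct representatives, and to exchangeable measures. The unrestricted conjecture remains open; in that generality we prove it only for the Bethe permanent, and hence up to the factor $2^{n/2}$.
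\end{abstract}

\maketitle

\tableofcontents

\section{Summary and discussion}\label{results}

Many correlation inequalities, the FKG inequality \cite{fkg} among them, follow from the four functions theorem of Ahlswede and Daykin \cite{AD}. That theorem was extended to $2n$ functions by Rinott and Saks \cite{RS92,RS93} and, independently, by Aharoni and Keich \cite{AK}.

To recall the extension, write $[n]:=\{1,\dots,n\}$ and let $L$ be a distributive lattice. Following Pinelis \cite{pinelis}, call the elements
\[
f_{n:i}:=\bigwedge_{I\subseteq[n],\ |I|=i}\ \bigvee_{j\in I}f_j,\qquad i\in[n],
\]
the \emph{order statistics} of $(f_1,\dots,f_n)\in L^n$. In a lattice of real-valued functions they are obtained by sorting the values at each point. The $2n$ functions theorem says that, if $L$ is finite and nonnegative functions $\al_i,\be_i$ on $L$ satisfy
\begin{equation}\label{eq:hyp}
\prod_{i=1}^n\al_i(f_i)\le\prod_{i=1}^n\be_i(f_{n:i})\quad\text{for all }f\in L^n,
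\end{equation}
then
\begin{equation}\label{eq:2n}
\sum_{f\in L^n}\prod_{i=1}^n\al_i(f_i)\le\sum_{f\in L^n}\prod_{i=1}^n\be_i(f_i).
\end{equation}

For $n=2$, inequality \eqref{eq:2n} remains true when both sums are restricted to the pairs $f$ with prescribed order statistics; see \cite{LS,CP}. When $L$ is a chain, such restricted sums are permanents, up to a common factor, and Rinott and Saks conjectured that the restricted inequality then holds for all $n$.

More precisely, for a nonnegative $n\times r$ matrix $A=(a_{ix})$ and $y\in[r]^n$, let $A(y):=\prod_i a_{i,y_i}$. For two such matrices, write
\[
A\lhd B\quad\text{if}\quad A(y)\le B(y_{n:1},\dots,y_{n:n})\ \text{ for all }y\in[r]^n.
\]
This relation is not affected by permuting the rows of $A$. Unless stated otherwise, $r=n$. In that case $\perm A=\sum_\pi A(\pi)$, where $\pi$ runs over the permutations of $[n]$, and the numbers $A(\pi)$ are called the \emph{diagonal products} of $A$. Up to transposition, the conjecture of \cite{RS92,RS93} reads as follows.

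\begin{conjecture}[Rinott and Saks]\label{conj}
If $A\lhd B$, then $\perm A\le\perm B$.
\end{conjecture}

Rinott and Saks proved this for matrices made of two blocks of identical columns, which is the case needed for \eqref{eq:2n}. We are not aware of later progress for general $n$, and we claim no novelty for $n\le3$.

Our main result settles the conjecture for all large matrices $A$ with comparable entries.

\begin{theorem}\label{th:main}
For each $\de\in(0,1]$ there is a number $n_0(\de)$ with the following property. If $n\ge n_0(\de)$, all entries of $A$ lie in $[\de,1]$, and $B$ is any nonnegative matrix with $A\lhd B$, then $\perm A\le\perm B$.
\end{theorem}

All proofs are deferred to Section~\ref{proofs}.

A nonnegative matrix is \emph{totally positive of order $2$} ($\TP$) if all its $2\times2$ minors are nonnegative. Every $\TP$ matrix $C$ satisfies $C\lhd C$, since correcting an inversion in $y$ does not decrease $C(y)$. Thus equality occurs in Conjecture~\ref{conj} on a large family of pairs, and Theorem~\ref{th:main} cannot follow from an approximation to the permanent alone. The next two results concern this family and its surroundings, and they hold for every $n$.

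\begin{theorem}\label{th:TP}
Suppose that $A\lhd C\lhd B$ for some $\TP$ matrix $C$; this is so if $A\lhd B$ and either $A$ or $B$ is $\TP$. Then, for each $k\in[n!]$, the product of the $k$ largest diagonal products of $A$ does not exceed that of $B$. In particular, $\perm A\le\perm B$.
\end{theorem}

For a positive matrix $A$, put
\[
\rho_{it}(A):=\ln\frac{a_{i,t+1}}{a_{it}},\qquad i\in[n],\ t\in[n-1].
\]
Then $A$ is $\TP$ if and only if $\rho_{it}(A)$ is nondecreasing in $i$ for each $t$.

\begin{proposition}\label{prop:local}
Suppose that the entries of $A$ lie in $[\de,1]$, where $\de>0$, and that
\begin{equation}\label{eq:near}
\rho_{it}(A)\le\rho_{jt}(A)+\frac{\de^2}{32n^4}\quad\text{for all }i<j\text{ and all }t.
\end{equation}
Then $A\lhd B$ implies $\perm A\le\perm B$.
\end{proposition}

Using Theorem~\ref{th:main} for $n\ge n_0(1/2)$ and Proposition~\ref{prop:local} for the finitely many other $n$, we obtain

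\begin{corollary}\label{cor:all n}
There is an absolute constant $c>0$ such that Conjecture~\ref{conj} holds for every $n$ whenever the entries of $A$ lie in $[1-c,1]$.
\end{corollary}

\begin{remark}\label{rem:counter}
A matrix $C$ as in Theorem~\ref{th:TP} need not exist. Let
\[
A=\begin{pmatrix}1&0&1\\0&2&0\\1&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&1&0\\2&1&1\\0&1&2\end{pmatrix}.
\]
Then $A\lhd B$, because $B(1,1,2)=B(1,2,3)=B(2,3,3)=2$. If $A\lhd C\lhd B$, then $C$ takes the value $2$ on these three sequences too, so that
\[
C(2,1,3)\,C(1,3,2)=C(1,1,2)\,C(2,3,3)=4.
\]
Were $C$ also $\TP$, both factors on the left would be at most $2$, and hence equal to $2$. This would give $C(1,2,2)C(1,3,3)=C(1,2,3)C(1,3,2)=4$, whereas $B(1,2,2)B(1,3,3)=2$. \qed
\end{remark}

\begin{remark}\label{rem:open}
We do not prove Conjecture~\ref{conj} in full, and we have not computed $n_0(\de)$. For arbitrary $A\lhd B$ we show only that $\perm A\le2^{n/2}\perm B$; see Proposition~\ref{prop:bethe}. Replacing $2^{n/2}$ by $e^{o(n)}$ there would already prove the conjecture, because block-diagonal sums preserve the relation $\lhd$ and multiply permanents. \qed
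\end{remark}

The starting point of this work was the theorem of Pinelis \cite[Theorem~1.1]{pinelis}, which we shall use in the following form.
\begin{enumerate}
\item[(P)] Let $L$ be a distributive lattice. Suppose that a function $\Lambda\colon L^n\to[-\infty,\infty)$ never decreases when two adjacent arguments $f_i,f_{i+1}$ are replaced by $f_i\wedge f_{i+1},f_i\vee f_{i+1}$. Then $\Lambda(f_1,\dots,f_n)\le\Lambda(f_{n:1},\dots,f_{n:n})$.
\end{enumerate}
In \cite{pinelis} this principle is applied both to permanents and to the verification of \eqref{eq:hyp}. For Conjecture~\ref{conj} it is natural to apply it to the entropy of a random permutation, viewed as a function of the marginal distributions. This succeeds for three blocks of columns and for the Bethe entropy; see Section~\ref{sec:P}. Theorem~\ref{th:TP} and Proposition~\ref{prop:local} come from a related operation on pairs of rows. Its fixed points are the functions decreasing in transposition of \cite{HPS}. Earlier proofs of the four functions theorem by entropy and monotone couplings can be found in \cite{GRST,MMR}.

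The proof of Theorem~\ref{th:main} has a further ingredient. We test the relation $A\lhd B$ on a random sequence $y$, in which all rows choose their columns by means of the same exponential clocks. This is the familiar Gumbel-max device; see e.g.\ \cite{HJ}. The key estimate, Lemma~\ref{lem:compare}, bounds the difference between the logarithms of two permanents by a small multiple of a distance defined by these clocks, up to an error $n^{-20}$. It follows that either the desired inequality holds or $A$ is so close to a $\TP$ matrix that Proposition~\ref{prop:local} applies. The expansion behind the estimate is of the kind used by McCullagh \cite{mccullagh}, and it is truncated by Barvinok's interpolation method \cite{barvinok}.

\section{Illustrations and applications}\label{examples}

\subsection{Sorting the ratios of consecutive columns}

For a positive matrix $A$, let $A^\uparrow$ be the positive matrix with the same first column such that, for each $t$, the vector $(\rho_{it}(A^\uparrow))_{i\in[n]}$ is the nondecreasing rearrangement of $(\rho_{it}(A))_{i\in[n]}$. Clearly, $A^\uparrow$ is $\TP$.

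\begin{proposition}\label{prop:ratios}
Let $A$ be a positive matrix.
\begin{enumerate}
\item[(i)] We have $A\lhd A^\uparrow$, and hence $\perm A\le\perm A^\uparrow$.
\item[(ii)] If $A\lhd B$ and $\prod_ia_{ix}=\prod_ib_{ix}$ for every $x$, then $A^\uparrow\lhd B$, and hence $\perm A\le\perm B$.
\end{enumerate}
\end{proposition}

Sorting the entries within each column cannot increase the permanent \cite[Section~2.3]{pinelis}. Part (i) is a companion bound in the other direction.

\begin{example}
Let $0<w_1\le\dots\le w_n$ and $q_1\le\dots\le q_n$, and let $p\prec q$, where $\prec$ denotes majorization \cite{MOA}. Put $a_{ix}:=w_x^{p_i}$ and $b_{ix}:=w_x^{q_i}$. Then $B$ is $\TP$. Also, $A\lhd B$, by the rearrangement inequality and because $p$ is a convex combination of permutations of $q$. The resulting inequality $\perm A\le\perm B$ is Muirhead's.
\end{example}

\subsection{Zero patterns and distinct representatives}

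\begin{proposition}\label{prop:zeros}
Conjecture~\ref{conj} holds if $B$ is obtained from a $\TP$ matrix by replacing an arbitrary set of entries by zeros. In particular, it holds if $B$ is a $0$--$1$ matrix.
\end{proposition}

For finite sets $X_1,\dots,X_n\subset\R$, let $X_{n:i}:=\{y_{n:i}\colon y\in X_1\times\dots\times X_n\}$. By \eqref{eq:2n}, $\prod_i|X_i|\le\prod_i|X_{n:i}|$. Evaluating the indicators of these sets at any points $w_1\le\dots\le w_n$ and using Proposition~\ref{prop:zeros}, we get the following refinement.

\begin{corollary}
Every multiset of $n$ real numbers has at least as many orderings in $X_{n:1}\times\dots\times X_{n:n}$ as in $X_1\times\dots\times X_n$. In particular, $(X_{n:1},\dots,X_{n:n})$ has at least as many systems of distinct representatives as $(X_1,\dots,X_n)$.
\end{corollary}

\subsection{Exchangeable measures}

Inequality \eqref{eq:2n} concerns a product measure on $L^n$. In the following two situations, symmetry of the measure is enough.

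\begin{corollary}
Let $\al_i,\be_i$ be nonnegative Borel functions on $L=\R$ satisfying \eqref{eq:hyp}. Suppose that either
\begin{enumerate}
\item[(i)] all the $\al_i$ take values in $[\de,1]$, where $\de>0$ and $n\ge n_0(\de)$; or
\item[(ii)] $\be_i(w')\be_j(w)\le\be_i(w)\be_j(w')$ whenever $i<j$ and $w<w'$.
\end{enumerate}
Then, for every Borel measure $\nu$ on $\R^n$ invariant under permutations of the coordinates,
\[
\int\prod_{i=1}^n\al_i(w_i)\,\nu(dw)\le\int\prod_{i=1}^n\be_i(w_i)\,\nu(dw).
\]
\end{corollary}

Indeed, after symmetrization the integrands become $1/n!$ times the permanents of the matrices $(\al_i(w_{n:x}))$ and $(\be_i(w_{n:x}))$, to which Theorem~\ref{th:main} or Theorem~\ref{th:TP} applies.

\subsection{Three-point chains and the Bethe permanent}\label{sec:P}

The last two results come from principle (P). They hold for every $n$ and need no condition on the sizes of the entries.

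\begin{proposition}\label{prop:three}
If $A$ and $B$ are nonnegative $n\times3$ matrices and $A\lhd B$, then the polynomial
\[
\prod_{i=1}^n(b_{i1}z_1+b_{i2}z_2+b_{i3}z_3)-\prod_{i=1}^n(a_{i1}z_1+a_{i2}z_2+a_{i3}z_3)
\]
has nonnegative coefficients.
\end{proposition}

For nonnegative matrices $P$ and $A$, write $\ip P{\ln A}:=\sum_{i,x}p_{ix}\ln a_{ix}$, with $0\ln0:=0$. The \emph{Bethe permanent} is defined by
\[
\ln\perm_{\mathrm{Be}}A:=\max_P\Big(\ip P{\ln A}+\sum_{i,x}\varphi(p_{ix})\Big),
\]
where $P$ runs over the doubly stochastic matrices and $\varphi(p):=-p\ln p+(1-p)\ln(1-p)$. The inequalities $\perm_{\mathrm{Be}}A\le\perm A\le2^{n/2}\perm_{\mathrm{Be}}A$ are due to Gurvits \cite{gurvits} and to Anari and Rezaei \cite{AR}, respectively.

\begin{proposition}\label{prop:bethe}
If $A\lhd B$, then $\perm_{\mathrm{Be}}A\le\perm_{\mathrm{Be}}B$, and hence $\perm A\le2^{n/2}\perm B$.
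\end{proposition}

\section{Proofs}\label{proofs}

The \emph{marginal matrix} of a probability measure $\mu$ on permutations has the entries $\mu\{\pi\colon\pi(i)=x\}$. For a positive matrix $A$, let $\mu_A(\pi):=A(\pi)/\perm A$. A \emph{scaling} of $A$ is obtained by multiplying its rows and columns by positive numbers; it does not change $\mu_A$.

\subsection{Proof of the main result}

For $M\ge2$, let $\D_M$ be the set of all doubly stochastic $n\times n$ matrices with entries in $[\frac1{Mn},\frac Mn]$. Every positive matrix has a doubly stochastic scaling $S$ \cite{sinkhorn}. If the cross-ratios of the matrix are at most $M$, then $s_{ix}s_{jx'}\le Ms_{ix'}s_{jx}$ for all indices. Summing over $(j,x')$, and then instead over $(j,x)$, we see that $S\in\D_M$.

Put
\[
\theta:=1-1/M,\qquad M_1:=eM^2,\qquad m:=\lceil\ln^2n\rceil,
\]
and let $J$ be the matrix of ones. For $S\in\D_M$,
\begin{equation}\label{eq:doeblin}
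S-J/n=\theta\,(\tilde S-J/n)\quad\text{for some doubly stochastic }\tilde S.
\end{equation}
In this subsection $n$ is large in terms of $M$. The letter $K$ denotes positive constants depending only on $M$. The symbol $\tau_n$ denotes positive sequences depending only on $M$ that tend to $0$ faster than every power of $1/n$. Both may change from line to line.

Let $\xi_1,\dots,\xi_n$ be independent exponential random variables with rates $z_1,\dots,z_n$. We write $\E_z$ for the expectation and omit the subscript when $z=\one:=(1,\dots,1)$. For $A\in\D_M$, let
\[
T_A:=\sum_{i=1}^n\max_x\ln\frac{a_{ix}}{\xi_x}.
\]
Since $\min_x\xi_x/a_{ix}$ is exponential with rate $\sum_xa_{ix}z_x$, for $A,S\in\D_M$ we have
\begin{equation}\label{eq:gumbel}
\E_z(T_S-T_A)=\sum_i\ln\sum_xs_{ix}z_x-\sum_i\ln\sum_xa_{ix}z_x.
\end{equation}

Let $\xi_*:=\min_x\xi_x$ and
\[
U_x:=\min(\xi_x/\xi_*,M_1),\qquad W:=\{x\colon U_x<M_1\},\qquad\kappa:=|W|.
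\]
The maxima in $T_A$ can be attained only at points of $W$. So $T_S-T_A$ is a function of $U=(U_1,\dots,U_n)$, and $|T_S-T_A|\le Kn$. Fix the set $W$ and the point $x_0\in W$ at which $U_{x_0}=1$. Integrating out $\xi_*$, we find that on this event $(U_x)_{x\in W\setminus\{x_0\}}$ has the density
\begin{equation}\label{eq:density}
(\kappa-1)!\,\Big(\prod_{x\in W}z_x\Big)\Big(\sum_{x=1}^nz_xU_x\Big)^{-\kappa}
\end{equation}
on $(1,M_1)^{\kappa-1}$. When $z=\one$, given $\xi_*$ and $x_0$, the other points belong to $W$ independently, each with probability at most $M_1\xi_*$. Since $n\xi_*$ is exponential with rate $1$,
\begin{equation}\label{eq:tail}
\E\Big(1+\frac1{2M_1}\Big)^{\kappa-1}\le\E e^{n\xi_*/2}=2.
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $\Phi$ be a bounded measurable function of $U$, and let $d_1,\dots,d_j$ be positive integers with sum $d\le44$. Then, with $\partial_x:=\partial/\partial z_x$ and the derivatives taken at $z=\one$,
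\[
\sum_{x_1,\dots,x_j\ \mathrm{distinct}}\big|\partial_{x_1}^{d_1}\cdots\partial_{x_j}^{d_j}\E_z\Phi\big|
\le Kn^{j-d}\big(m^{2d}\E|\Phi|+\tau_n\sup|\Phi|\big).
\]
\end{lemma}

\begin{proof}
Let $w_x:=U_x/\sum_{x'}U_{x'}\le M_1/n$. By \eqref{eq:density}, $\E_z\Phi=\E\Phi\ell(z)$, where
\[
\ell(z):=\Big(\prod_{x\in W}z_x\Big)\Big(\sum_xw_xz_x\Big)^{-\kappa}.
\]
The first factor is affine in each variable. Hence, by the Leibniz rule,
\[
\big|\partial_{x_1}^{d_1}\cdots\partial_{x_j}^{d_j}\ell(\one)\big|\le K\kappa^dn^{j-d}\prod_{l=1}^j\big(\one_W(x_l)+w_{x_l}\big).
\]
The sum of these bounds is at most $K\kappa^{2d}n^{j-d}$. It remains to treat the events $\kappa\le m$ and $\kappa>m$ separately, using \eqref{eq:tail} for the latter.
\end{proof}

\begin{lemma}\label{lem:compare}
If $A,S\in\D_M$ and $n$ is large in terms of $M$, then
\[
|\ln\perm S-\ln\perm A|\le n^{-1/2}\E|T_S-T_A|+n^{-20}.
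\]
\end{lemma}

\begin{proof}
Let $X:=nS-J$ and $X':=nA-J$. These matrices have zero row and column sums, and their entries are at most $M$ in modulus. A prime will mark quantities defined from $X'$.

\emph{Moments.} Take $d_1,\dots,d_j$ as in Lemma~\ref{lem:deriv}. The corresponding derivative of \eqref{eq:gumbel} at $z=\one$ equals
\[
(-1)^{d-1}(d-1)!\Big(\sum_i\prod_ls_{ix_l}^{d_l}-\sum_i\prod_la_{ix_l}^{d_l}\Big).
\]
Apply Lemma~\ref{lem:deriv} to $\Phi=T_S-T_A$, expand the powers of $ns_{ix}-1$ and $na_{ix}-1$, and group the tuples $(x_1,\dots,x_j)$ by their pattern of coincidences. This gives
\begin{equation}\label{eq:moments}
\frac1{n^j}\sum_{x\in[n]^j}\Big|\sum_i\prod_lX_{ix_l}^{d_l}-\sum_i\prod_l(X'_{ix_l})^{d_l}\Big|\le\eta:=Km^{88}\E|T_S-T_A|+\tau_n.
\end{equation}

\emph{An expansion over graphs.} Let $n^kF_k$ be the sum of the permanents of all $k\times k$ submatrices of $X$, with $F_0:=1$. Then
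\begin{equation}\label{eq:poly}
\frac{\perm(J+\zeta X)}{n!}=\sum_{k=0}^n\frac{n^k(n-k)!}{n!}F_k\zeta^k.
\end{equation}
To permutations $\al,\be$ of $[k]$ we associate a bipartite multigraph. Its \emph{row vertices} are the cycles of $\al$, its \emph{column vertices} are the cycles of $\be$, and each element of $[k]$ is an edge joining the two cycles that contain it. Let $H_{\al\be}$ be the sum, over all labelings of the vertices by elements of $[n]$, of the product of the entries of $X$ corresponding to the edges.

For a map $i\colon[k]\to[n]$, the sum $\sum_{\al\colon i\circ\al=i}\sgn\al$ is $1$ if $i$ is injective and $0$ otherwise. Therefore $k!\,n^kF_k=\sum_{\al,\be}\sgn(\al\be)H_{\al\be}$. The summands are multiplicative over connected components. So, as formal power series,
\begin{equation}\label{eq:exp}
\sum_{k\ge0}F_k\zeta^k=\exp\sum_{k\ge1}c_k\zeta^k,\qquad
c_k:=\frac1{k!\,n^k}\sum_{(\al,\be)\ \mathrm{connected}}\sgn(\al\be)H_{\al\be}.
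\end{equation}

A vertex of degree $1$ makes $H_{\al\be}$ vanish, so we consider only connected graphs with all degrees at least $2$. If such a graph has $v$ vertices, call $h:=k-v$ its \emph{excess}. Then $\sum(\deg-2)=2h$. Hence at most $2h$ vertices have degree at least $3$, and their degrees add up to at most $6h$. There are at most $k^j\sqrt{k!}$ permutations of $[k]$ with no fixed points and with exactly $j$ points in cycles of length at least $3$. So there are at most $k!\,(Kk)^{6h}$ pairs $(\al,\be)$ of excess $h$.

By \eqref{eq:doeblin}, a product of $l-1$ matrices taken from $X/n$, $X'/n$ and their transposes has columns of $\ell^1$-norm at most $2\theta^{l-1}$. Multiplying on the left by one more factor, we see that
\begin{equation}\label{eq:path}
\begin{gathered}
\text{each entry of a product of $l$ matrices taken from $X$, $X'$}\\
\text{and their transposes is at most $K\theta^ln^{l-1}$ in modulus.}
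\end{gathered}
\end{equation}
Mark a nonempty set $V$ of vertices that includes all those of degree at least $3$. The marked vertices cut the graph into $|V|+h$ paths, some of them possibly closed. Sum first over the labels of the unmarked vertices, using \eqref{eq:path}. With $|V|\le2h+1$, this gives $|H_{\al\be}|\le K^{h+1}\theta^kn^{k-h}$. Thus, for $k\le m$, the graphs of excess $h$ contribute at most $K\theta^k(Km^6/n)^h$ to $|c_k|$. In particular,
\begin{equation}\label{eq:ck}
|c_k|,\ |c_k'|\le K\theta^k\qquad(k\le m),
\end{equation}
and the graphs of excess at least $22$ contribute at most $\theta^kn^{-21}$ to $|c_k-c_k'|$.

Now fix a graph of excess at most $21$; its degrees are at most $44$. Pass from $H_{\al\be}$ to $H'_{\al\be}$ by replacing $X$ by $X'$ at one row vertex at a time. Consider the step at a vertex with $j$ neighbors, joined to it by $d_1,\dots,d_j$ edges. Mark this vertex, its neighbors, and all vertices of degree at least $3$. The number of marked vertices is then bounded by an absolute constant. Summation over the label of the chosen vertex produces the difference that appears in \eqref{eq:moments}. Bounding all the other paths by \eqref{eq:path}, we see that the step changes the sum by at most $K\theta^kn^{v-1}\eta$. There are at most $k$ steps, and $v\le k$. Hence
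\begin{equation}\label{eq:ck diff}
|c_k-c_k'|\le\theta^k\eta_1\quad(k\le m),\qquad\text{where }\eta_1:=m^K\eta/n+n^{-21}.
\end{equation}

\emph{Truncation.} Let $p(\zeta):=\sum_{k\le m}c_k\zeta^k$. By \eqref{eq:ck} and \eqref{eq:ck diff}, on the disc $|\zeta|\le\theta^{-1/2}$ we have $|p|,|p'|\le K$ and $|e^p-e^{p'}|\le K\eta_1$. By \eqref{eq:exp} and Cauchy's estimates,
\[
|F_k|\le K\theta^{k/2},\qquad|F_k-F_k'|\le K\theta^{k/2}\eta_1\qquad(k\le m).
\]
Let $q(\zeta)$ be the sum of the terms with $k\le m$ in \eqref{eq:poly}. Since $n^k(n-k)!/n!=1+O(m^2/n)$ for such $k$, we have $q=e^p+o(1)$ uniformly on the disc $|\zeta|\le\theta^{-1/4}$. So $1/K\le|q|\le K$ there, the same holds for $q'$, and
\begin{equation}\label{eq:q diff}
\big|\ln|q(1)|-\ln|q'(1)|\big|\le K\eta_1.
\end{equation}

Barvinok \cite{barvinok} proved that for each $\de\in(0,1]$ there is a $\gamma>0$, independent of $n$, such that $\perm Z\ne0$ whenever all entries of $Z$ have real parts in $[\de,1]$ and imaginary parts in $[-\gamma,\gamma]$. For $\zeta\in[0,1]$, the entries of $J+\zeta X$ lie in $[1/M,M]$. So there is an open rectangle $\Omega\supset[0,1]$, depending only on $M$ and contained in the disc $|\zeta|\le\theta^{-1/4}$, on which
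\[
f(\zeta):=\ln\frac{\perm(J+\zeta X)}{n!\,q(\zeta)},\qquad f(0)=0,
\]
is analytic. Moreover, $\operatorname{Re}f\le Kn$ on $\Omega$, and $f$ vanishes at $0$ to an order greater than $m$.

Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$. By Carath\'eodory's inequality, the Taylor coefficients of $f\circ\psi$ are at most $2Kn$ in modulus. Therefore $|f(1)|\le Kn|\psi^{-1}(1)|^m\le\tau_n$, that is,
\[
\big|\ln(n^n\perm S/n!)-\ln|q(1)|\big|\le\tau_n.
\]
The same holds for $A$ and $q'$. Together with \eqref{eq:q diff}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:marg}
If $S\in\D_M$ and $n$ is large in terms of $M$, then the marginal matrix $Q$ of $\mu_S$ satisfies $s_{ix}/2\le q_{ix}\le2s_{ix}$ for all $i,x$.
\end{lemma}

\begin{proof}
For sets $I,V\subset[n]$ of equal size $j$, let $Z(I,V)$ be the permanent of $S$ with the rows $I$ and the columns $V$ deleted. Let $r_j$ be the largest ratio of two such permanents that differ by the exchange of one row or of one column. Clearly, $r_j\le M^2$.

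Let $|I|=j$ and $|V|=j-1$, and let $x,x'\notin V$ be distinct. Put $Z_l:=Z(I\cup\{l\},V\cup\{x,x'\})$ for $l\notin I$, and $Z_*:=\min_lZ_l$. Expansion along a column gives
\[
Z(I,V\cup\{x\})=\sum_{l\notin I}s_{lx'}Z_l,\qquad Z(I,V\cup\{x'\})=\sum_{l\notin I}s_{lx}Z_l.
\]
We have $Z_l\le r_{j+1}Z_*$ and $\sum_l(s_{lx'}-s_{lx})_+\le\theta$. So the first sum exceeds the second by at most $\big(\theta(r_{j+1}-1)+jM/n\big)Z_*$, while the second is at least $(1-jM/n)Z_*$. The same reasoning applies to rows. Thus $r_j-1\le\theta(r_{j+1}-1)+Kj/n$ for $j\le m$, whence $r_1\le2$ for large $n$. Finally,
\[
q_{ix}=\frac{s_{ix}Z(\{i\},\{x\})}{\sum_{x'}s_{ix'}Z(\{i\},\{x'\})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Taking constant sequences $y$, we see that $B$ is positive. Neither the relation $A\lhd B$ nor the ratio of the permanents changes if a row of $A$ and a row of $B$ are multiplied by the same positive number. The same is true for corresponding columns. So we may replace $A$ by its doubly stochastic scaling, which lies in $\D_{M_0}$ for $M_0:=\max(2,\de^{-2})$.

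Let $Y_i$ be the almost surely unique $x$ that maximizes $a_{ix}/\xi_x$. Then $Y_i=x$ with probability $a_{ix}z_x/\sum_{x'}a_{ix'}z_{x'}$. The event $\{Y_{n:i}=x\}$ contains $\{W=\{x\}\}$ and is contained in $\{x\in W\}$. Hence, by \eqref{eq:density} and \eqref{eq:tail} with $M=M_0$, there is a $K_0$ depending only on $\de$ such that
\begin{equation}\label{eq:K0}
\frac1{K_0n}\le\P(Y_{n:i}=x)\le\frac{K_0}n.
\end{equation}
Fix $\lambda>0$ with $e^{2\lambda}>12K_0^2$. From now on, $M:=\max(M_0,e^{4\lambda})$.

\emph{Step 1: replacing $B$ by a matrix with bounded cross-ratios.} For a real matrix $g=(g_{ix})$, let
\[
\Gamma_g:=\sum_ig_{i,Y_{n:i}}-\sum_i\ln a_{i,Y_i},\qquad
\Psi(g):=\ln\perm(e^{g_{ix}})-\E\Gamma_g+\tfrac12\E|\Gamma_g|.
\]
The function $\Psi$ is convex. The relation $A\lhd B$ gives $\Gamma_{\ln B}\ge0$, so that
\begin{equation}\label{eq:infPsi}
\ln\perm B\ge\Psi(\ln B)\ge\inf\Psi.
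\end{equation}

Minimize $\Psi$ over the matrices of the form $g_{ix}=v_x+f_{ix}$, where $v\in\R^n$ and $|f_{ix}|\le\lambda$. The minimum is attained. Indeed, $\ln\perm(e^{g_{ix}})-\E\Gamma_g$ does not depend on $v$, because $A$ is doubly stochastic. Also, $\E|\Gamma_g|\to\infty$ as $v\to\infty$, because $Y$ equals each constant sequence with positive probability.

Let $g$ be a minimizer, let $S\in\D_M$ be the doubly stochastic scaling of $(e^{g_{ix}})$, and let $Q$ be the marginal matrix of $\mu_S$. Every subgradient of $\Psi$ at $g$ has the form
\[
N=Q-\tilde Q,\qquad\tilde q_{ix}=\E\omega\one_{\{Y_{n:i}=x\}},
\]
where $\omega$ is a function of $Y$ with values in $[\frac12,\frac32]$. By optimality, $N$ can be chosen so that its column sums vanish, $f_{ix}=-\lambda$ wherever $N_{ix}>0$, and $f_{ix}=\lambda$ wherever $N_{ix}<0$. The row sums of $N$ all equal $1-\E\omega$, so they vanish too.

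Suppose that $N\ne0$. Then there is an alternating cycle of $k$ positive and $k$ negative entries of $N$, for some $k\ge1$, with one entry of each sign in each row and column that it meets. Divide the product of the $s_{ix}$ over the positive positions by the product over the negative ones. The scaling factors cancel, so the quotient is $e^{-2\lambda k}$. On the other hand, Lemma~\ref{lem:marg} and \eqref{eq:K0} give $s_{ix}\ge1/(4K_0n)$ at the positive positions and $s_{ix}\le3K_0/n$ at the negative ones. So $e^{-2\lambda}\ge1/(12K_0^2)$, contrary to the choice of $\lambda$.

Thus $N=0$, and $g$ is a global minimizer of $\Psi$.

\emph{Step 2: estimating the minimum.} Write now $g_{ix}=\ln s_{ix}+u_i+v_x$ with $\sum_xv_x=0$. Put $u:=\sum_iu_i$ and
\[
\Delta:=T_S-T_A,\qquad F:=\sum_iv_{Y_i},\qquad
R:=\sum_i\Big(\max_x\ln\frac{s_{ix}}{\xi_x}-\ln\frac{s_{i,Y_{n:i}}}{\xi_{Y_{n:i}}}\Big).
\]
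Each summand of $R$ is nonnegative. Since $Y$ and its order statistics form the same multiset,
\[
\Phi:=\Gamma_g+R=\Delta+F+u.
\]
We have $\E F=0$, and $\E\Delta=0$ by \eqref{eq:gumbel}. Also, $\ln\perm(e^{g_{ix}})=\ln\perm S+u$. Therefore
\begin{equation}\label{eq:value}
\Psi(g)=\ln\perm S+\vp,\qquad\text{where }\vp:=\E R+\tfrac12\E|\Gamma_g|.
\end{equation}
Moreover, $|u|=|\E\Phi|\le\E|\Phi|\le2\vp$.

Since $A$ and $S$ are doubly stochastic, the gradient of $\E_z\Delta$ vanishes at $z=\one$. The gradient of $\E_zF$ there is $v-A^{\mathsf T}Av$, whose $\ell^1$-norm is at least $(1-\theta)\|v\|_1$ by \eqref{eq:doeblin}. Also, $\sup|\Phi|\le Kn+n\|v\|_1+2\vp$. So Lemma~\ref{lem:deriv} with $d=1$ yields
\[
\|v\|_1\le Km^2\vp+\tau_n(1+\|v\|_1+\vp).
\]
As $\E|F|\le\|v\|_1$, it follows that
\begin{equation}\label{eq:Delta}
\E|\Delta|\le4\vp+\|v\|_1\le Km^2\vp+\tau_n.
\end{equation}
Combining \eqref{eq:infPsi}, \eqref{eq:value}, \eqref{eq:Delta} and Lemma~\ref{lem:compare}, we get
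\[
\ln\perm B\ge\ln\perm A+\vp/2-2n^{-20}.
\]
This proves the theorem if $\vp\ge4n^{-20}$. In the remaining case,
\begin{equation}\label{eq:tiny}
\E R\le n^{-19}\quad\text{and}\quad\E|\Delta|\le n^{-19}.
\end{equation}

\emph{Step 3: under \eqref{eq:tiny}, the matrix $A$ is almost $\TP$ after its rows are reordered.} Fix $x<x'$, and let
\[
\si_i:=\ln(s_{ix'}/s_{ix}),\qquad\al_i:=\ln(a_{ix'}/a_{ix}).
\]
These numbers are at most $\ln M_1-1$ in modulus. On the event $W=\{x,x'\}$, both $R$ and $\Delta$ are functions of $w:=\ln(U_x/U_{x'})$. By \eqref{eq:density}, on this event $w$ has density at least $(M_1n)^{-2}$ on the interval $I:=(-\ln M_1,\ln M_1)$. Hence
\begin{equation}\label{eq:int}
\int_I\big(R(w)+|\Delta(w)|\big)\,dw\le Kn^{-17}.
\end{equation}

Suppose that $i<j$ and $\si_j<-w<\si_i$. Since $Y_{n:i}\le Y_{n:j}$, either $Y_{n:i}=x$ or $Y_{n:j}=x'$. So $R(w)\ge\min(\si_i+w,-\si_j-w)$. The integral of this lower bound is $(\si_i-\si_j)^2/4$. Taking $(x,x')=(t,t+1)$, we conclude that
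\begin{equation}\label{eq:S near}
\rho_{it}(S)\le\rho_{jt}(S)+Kn^{-17/2}\quad\text{for all }i<j\text{ and all }t.
\end{equation}

Next, $\Delta(w)=\mathrm{const}+\frac12\chi(w)$, where
\[
\chi(w):=\sum_i|\si_i+w|-\sum_i|\al_i+w|.
\]
The function $\Delta$ is $n$-Lipschitz, so \eqref{eq:int} implies $|\Delta|\le Kn^{-8}$ on $I$. The values of $\chi$ at the two ends of $I$ are opposite, and therefore $|\chi|\le Kn^{-8}$ on $I$ as well. Let $\mathcal G_{xx'}(A):=\sum_{i,j}|\al_i-\al_j|$, and define $\mathcal G_{xx'}(S)$ similarly. Then
\begin{equation}\label{eq:gini}
|\mathcal G_{xx'}(S)-\mathcal G_{xx'}(A)|=\Big|\sum_i\chi(-\si_i)+\sum_i\chi(-\al_i)\Big|\le Kn^{-7}.
\end{equation}

For any positive matrix $C$, writing $\rho_{it}$ for $\rho_{it}(C)$, we have
\begin{align*}
\mathcal E(C)&:=\sum_{t=1}^{n-1}\mathcal G_{t,t+1}(C)-\mathcal G_{1n}(C)\\
&\phantom{:}=4\sum_{i<j}\min\Big(\sum_t(\rho_{it}-\rho_{jt})_+,\ \sum_t(\rho_{jt}-\rho_{it})_+\Big).
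\end{align*}
By \eqref{eq:S near}, $\mathcal E(S)\le Kn^{-11/2}$. By \eqref{eq:gini}, it follows that $\mathcal E(A)\le n^{-5}$.

Reorder the rows of $A$ so that $a_{in}/a_{i1}$ is nondecreasing in $i$. This does not change $\mathcal E(A)$, and each of the above minima is now attained by its first argument. Hence $\rho_{it}(A)\le\rho_{jt}(A)+n^{-5}$ for all $i<j$ and all $t$. The differences $\rho_{it}-\rho_{jt}$ are invariant under scaling. So, for large $n$, the original matrix $A$ satisfies \eqref{eq:near} after its rows are reordered. Proposition~\ref{prop:local}, which is proved independently below, completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:TP} and Proposition~\ref{prop:local}}

Let $P$ be a nonnegative $n\times r$ matrix with equal row sums. Define its \emph{tails} by $G_i^P(t):=\sum_{x>t}p_{ix}$, and let $G^P(t):=(G_i^P(t))_{i\in[n]}$. The nonnegative rows with a given sum form a distributive lattice under the pointwise ordering of their tails. Let $P^*$ be the matrix formed by the order statistics of the rows of $P$ in this lattice. Thus $G^{P^*}(t)$ is the nondecreasing rearrangement of $G^P(t)$.

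\begin{lemma}\label{lem:quantile}
If $A\lhd B$, then $\ip P{\ln A}\le\ip{P^*}{\ln B}$.
\end{lemma}

\begin{proof}
We may assume that the row sums of $P$ are $1$. Let $V$ be uniform on $(0,1)$, and let $y_i:=1+|\{t\in[r-1]\colon G_i^P(t)>V\}|$. Then the law of $y_i$ is the $i$th row of $P$, and the law of $y_{n:i}$ is the $i$th row of $P^*$. Take logarithms and expectations in the definition of $\lhd$.
\end{proof}

\begin{lemma}\label{lem:polar}
Let $\mu$ be a probability measure on the permutations of $[n]$, with marginal matrix $P$. The values of $\mu$ can be rearranged to form a probability measure $\nu$, with marginal matrix $Q$, such that
\begin{enumerate}
\item[(i)] $Q^*=Q$, and $G^P(t)\prec G^Q(t)$ for all $t$;
\item[(ii)] $\|\nu-\mu_C\|_1\le\|\mu-\mu_C\|_1$ for every positive $\TP$ matrix $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i<j$. Pair each $\pi$ such that $\pi(i)<\pi(j)$ with the permutation $\pi'$ obtained by interchanging these two values. Consider the operation that interchanges $\mu(\pi)$ and $\mu(\pi')$ in every pair with $\mu(\pi)<\mu(\pi')$. It preserves $G_i(t)+G_j(t)$ and the tails of all other rows. Also,
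\begin{equation}\label{eq:diff tails}
G_j(t)-G_i(t)=\sum_{\pi\colon\pi(i)\le t<\pi(j)}\big(\mu(\pi)-\mu(\pi')\big),
\end{equation}
and the operation replaces each summand by its modulus. So each vector $G(t)$ moves up in the majorization order. The distance $\|\mu-\mu_C\|_1$ does not increase, since $\mu_C(\pi)\ge\mu_C(\pi')$ in each pair.

Whenever the operation changes $\mu$, it strictly increases $\sum_\pi\mu(\pi)\sum_ll\,\pi(l)$. As $\mu$ has finitely many rearrangements, we eventually reach one, $\nu$, that is fixed by all these operations. By \eqref{eq:diff tails}, its tails are nondecreasing in the row index.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:TP}]
We may assume that $C\ne0$. Let $\mu$ be uniform on a set of $k$ permutations, and take $\nu,P,Q$ from Lemma~\ref{lem:polar}. Then $\nu$ is also uniform on a set of $k$ permutations. So the first assertion will follow from the inequalities
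\begin{equation}\label{eq:chain}
\ip P{\ln A}\le\ip Q{\ln C}\le\ip Q{\ln B}.
\end{equation}
The second of them holds by Lemma~\ref{lem:quantile}, because $Q^*=Q$.

To prove the first, suppose that $C$ is positive. Summation by parts in the column index gives
\[
\ip{Q-P^*}{\ln C}=\sum_t\sum_i\big(G_i^Q(t)-G_i^{P^*}(t)\big)\rho_{it}(C).
\]
Both tail vectors are nondecreasing in $i$, the first majorizes the second, and $\rho_{it}(C)$ is nondecreasing in $i$. So each inner sum is nonnegative, by summation by parts in $i$. Hence $\ip P{\ln A}\le\ip{P^*}{\ln C}\le\ip Q{\ln C}$.

For general $C$, let $E_\vp:=(\vp^{(i-j)^2})_{i,j\in[n]}$ with $0<\vp<1$. This matrix is $\TP$. The matrix $E_\vp CE_\vp$ is positive, dominates $C$ entrywise, and is $\TP$ by the Cauchy--Binet formula. Apply the positive case to it and let $\vp\downarrow0$. This proves \eqref{eq:chain}.

The inequality for the permanents follows because weak log-majorization implies weak majorization \cite[Chapter~5]{MOA}.
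\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\gamma:=\de^2/(32n^4)$, and apply Lemma~\ref{lem:polar} to $\mu=\mu_A$. By \eqref{eq:near}, $|\rho_{it}(A^\uparrow)-\rho_{it}(A)|\le\gamma$. So the ratio $\mu_A/\mu_{A^\uparrow}$ lies between $e^{-2n^2\gamma}$ and $e^{2n^2\gamma}$, and $\|\mu_A-\mu_{A^\uparrow}\|_1\le4n^2\gamma$. By part (ii) of the lemma,
\begin{equation}\label{eq:close}
|G_i^P(t)-G_i^Q(t)|\le\eta:=8n^2\gamma\quad\text{for all }i,t.
\end{equation}
Interchanging two values of $\pi$ changes $A(\pi)$ by a factor of at most $\de^{-2}$. Therefore
\begin{equation}\label{eq:low}
p_{ix}\ge\de^2/n=4n\eta.
\end{equation}

We claim that
\begin{equation}\label{eq:PQ}
\ip P{\ln A}\le\ip Q{\ln B}.
\end{equation}
Fix $t\in[n-1]$, and define vectors $v,w,u\in\R^n$ by
\begin{gather*}
v_1:=0,\qquad v_{i+1}-v_i:=\min\big(G_{i+1}^Q(t)-G_i^Q(t),\,2\eta\big),\\
w:=G^Q(t)-v,\qquad u:=G^P(t)-w.
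\end{gather*}
Both $v$ and $w$ are nondecreasing. If $w_i<w_j$, then $v_j\ge v_i+2\eta$, and so $u_i\le u_j$ by \eqref{eq:close}. Thus each of $u$ and $v$ is ordered similarly to $w$. The sum of the $k$ largest coordinates is additive on similarly ordered vectors. Hence $u+w\prec v+w$ implies $u\prec v$. So $u$ is a convex combination of permutations of $v$, and both vectors lie in $[0,2n\eta]^n$.

Let $P^t$ be the matrix whose columns $t$ and $t+1$ are $2n\eta\one-u$ and $u$, and whose other columns vanish. Define $Q^t$ in the same way from $v$. Then $(Q^t)^*=Q^t$, and $P^t$ is a convex combination of row permutations of $Q^t$. By Lemma~\ref{lem:quantile},
\[
\ip{P^t}{\ln A}\le\ip{Q^t}{\ln B}.
\]

The matrices $P-\sum_tP^t$ and $Q-\sum_tQ^t$ have the same constant row sums. For each $t$, both have the tail vector $w-2n\eta(n-1-t)\one$, where $w$ is the nondecreasing vector constructed for that $t$. So they are the same matrix, say $P^0$. It is nonnegative by \eqref{eq:low}, and $(P^0)^*=P^0$. By Lemma~\ref{lem:quantile} again, $\ip{P^0}{\ln A}\le\ip{P^0}{\ln B}$. Adding these inequalities, we obtain \eqref{eq:PQ}.

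The measures $\mu_A$ and $\nu$ have the same entropy $H$. By \eqref{eq:PQ} and Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\ln\perm A=H(\mu_A)+\ip P{\ln A}\le H(\nu)+\ip Q{\ln B}\le\ln\perm B.
\end{equation}
This completes the proof.
\end{proof}

\subsection{Proofs of the results of Section~\ref{examples}}

\begin{proof}[Proof of Proposition~\ref{prop:ratios}]
For every positive matrix $C$ and every $y\in[n]^n$,
\begin{equation}\label{eq:abel}
\ln C(y)=\sum_i\ln c_{i1}+\sum_t\ \sum_{i\colon y_i>t}\rho_{it}(C).
\end{equation}
Sorting $y$ replaces each set $\{i\colon y_i>t\}$ by the final segment of $[n]$ of the same size. This gives $A\lhd A^\uparrow$.

Under the conditions of (ii), $B$ is positive. Apply the relation $A\lhd B$ to the sequences $y\in\{t,t+1\}^n$, and cancel the products of the $t$th columns. We get $\sum_{i>k}\rho_{it}(A^\uparrow)\le\sum_{i>k}\rho_{it}(B)$ for all $k$ and $t$. By \eqref{eq:abel}, $A^\uparrow(y)\le B(y)$ for all nondecreasing $y$. Since $A^\uparrow\lhd A^\uparrow$, it follows that $A^\uparrow\lhd B$.

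In both parts, the inequality for the permanents now follows from Theorem~\ref{th:TP}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
Let $A\lhd B$, where $B$ is obtained from a $\TP$ matrix $C^0$. We may assume that the sets $X_i:=\{x\colon a_{ix}>0\}$ are nonempty. Put $l_i:=\min X_i$ and $r_i:=\max X_i$. Let $h_{ix}:=1$ if $x\in\bigcup_jX_j$ and $l_{n:i}\le x\le r_{n:i}$, and $h_{ix}:=0$ otherwise. The matrix $(h_{ix})$ is $\TP$, since $l_{n:i}$ and $r_{n:i}$ are nondecreasing in $i$. Hence so is $C:=(h_{ix}c^0_{ix})$. If $A(y)>0$, then $h_{i,y_{n:i}}=1$ for all $i$. Therefore $A\lhd C$.

Now let $h_{ix}=1$, and choose $j$ with $x\in X_j$. At most $i-1$ of the other sets lie entirely below $x$, and at most $n-i$ lie entirely above $x$. Each remaining set contains both a point $\le x$ and a point $\ge x$. So there is a $y\in X_1\times\dots\times X_n$ with $y_j=x$, with $i-1$ other coordinates $\le x$, and with the remaining $n-i$ coordinates $\ge x$. Then $y_{n:i}=x$, which forces $b_{ix}>0$, that is, $b_{ix}=c^0_{ix}$.

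Thus $C\le B$ entrywise. Hence $C\lhd B$, and Theorem~\ref{th:TP} applies. For a $0$--$1$ matrix $B$, take $C^0=J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $\mathcal Y$ be the set of all $y\in[3]^n$ with prescribed numbers of ones, twos and threes. We have to show that $\sum_{y\in\mathcal Y}A(y)\le\sum_{y\in\mathcal Y}B(y)$. For a row-stochastic $n\times3$ matrix $P$, let $\Lambda(P)$ be the largest entropy of a probability measure on $\mathcal Y$ whose marginals are the rows of $P$. Put $\Lambda(P):=-\infty$ if there is no such measure. By Lemma~\ref{lem:quantile} and the argument in \eqref{eq:gibbs}, it suffices to show that $\Lambda(P)\le\Lambda(P^*)$. We verify the hypothesis of (P) for rows $i$ and $j=i+1$.

Let $\mu$ attain $\Lambda(P)$. For $x<x'$, put
\[
\vartheta_{xx'}:=\mu\{y_i=x,\,y_j=x'\}-\mu\{y_i=x',\,y_j=x\}.
\]
The differences $d_t:=G^P_j(t)-G^P_i(t)$ are given by $d_1=\vartheta_{12}+\vartheta_{13}$ and $d_2=\vartheta_{13}+\vartheta_{23}$. Passing to the meet and the join of the two rows means keeping their sum and replacing $(d_1,d_2)$ by $(|d_1|,|d_2|)$.

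Interchange $y_i$ and $y_j$ at random, with a probability that depends only on the set $\{y_i,y_j\}$. This is a doubly stochastic operation, so it does not decrease the entropy. It preserves the other rows of $P$ and the sum of rows $i$ and $j$. It multiplies the three numbers $\vartheta_{xx'}$ by any three prescribed factors in $[-1,1]$.

In particular, the signs of $d_1$ and $d_2$ can be reversed simultaneously. So it is enough to reverse just one of them when $d_1d_2<0$. In that case, by symmetry, we may assume that $d_2\vartheta_{13}\le0$. Then $|\vartheta_{23}|=|d_2|+|\vartheta_{13}|$, and so $\vartheta_{23}$ can be replaced by $-d_2-\vartheta_{13}$. This keeps $d_1$ and reverses the sign of $d_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bethe}]
For a row-stochastic $n\times n$ matrix $P$, let $\Lambda(P):=\sum_{i,x}\varphi(p_{ix})$ if $P$ is doubly stochastic, and $\Lambda(P):=-\infty$ otherwise. By Lemma~\ref{lem:quantile}, it again suffices to verify the hypothesis of (P).

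Replacing two rows by their meet and join preserves the column sums. The entry $p_{ix}$ is the length of the interval $[G_i^P(x),G_i^P(x-1)]$. In each column, the operation sorts the left endpoints of the two intervals and, separately, their right endpoints. If the intervals are not nested, the pair of lengths is unchanged up to order. If they are nested, the new lengths lie between the old ones and have the same sum, which is at most $1$. This does not decrease $\Lambda$, because
\[
\varphi'(q)-\varphi'(p)=\ln\frac{p(1-p)}{q(1-q)}\ge0\quad\text{for }0<q\le p\le1-q.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK}
R.~Aharoni and U.~Keich.
\newblock A generalization of the Ahlswede--Daykin inequality.
\newblock {\em Discrete Math.}, 152:1--12, 1996.

\bibitem{AD}
R.~Ahlswede and D.~E. Daykin.
\newblock An inequality for the weights of two families of sets, their unions and intersections.
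\newblock {\em Z. Wahrsch. Verw. Gebiete}, 43:183--185, 1978.

\bibitem{AR}
N.~Anari and A.~Rezaei.
\newblock A tight analysis of Bethe approximation for permanent.
\newblock In {\em Proc. 60th IEEE Symposium on Foundations of Computer Science}, 2019.

\bibitem{barvinok}
A.~Barvinok.
\newblock Approximating permanents and hafnians.
\newblock {\em Discrete Anal.}, Paper No.~2, 2017.

\bibitem{CP}
S.~H. Chan and I.~Pak.
\newblock Multivariate correlation inequalities for $P$-partitions.
\newblock arXiv:2212.11954, 2022.

\bibitem{fkg}
C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre.
\newblock Correlation inequalities on some partially ordered sets.
\newblock {\em Comm. Math. Phys.}, 22:89--103, 1971.

\bibitem{GRST}
N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali.
\newblock Transport proofs of some discrete variants of the Pr\'ekopa--Leindler inequality.
\newblock {\em Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 22, 2021.

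\bibitem{gurvits}
L.~Gurvits.
\newblock Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation.
\newblock arXiv:1106.2844, 2011.

\bibitem{HJ}
T.~Hazan and T.~Jaakkola.
\newblock On the partition function and random maximum a-posteriori perturbations.
\newblock In {\em Proc. 29th International Conference on Machine Learning}, 2012.

\bibitem{HPS}
M.~Hollander, F.~Proschan, and J.~Sethuraman.
\newblock Functions decreasing in transposition and their applications in ranking problems.
\newblock {\em Ann. Statist.}, 5:722--733, 1977.

\bibitem{LS}
L.~Lov\'asz and M.~Saks.
\newblock Discrete localization and correlation inequalities for set functions.
\newblock Technical Report MSR-TR-2003-07, Microsoft Research, 2003.

\bibitem{MMR}
M.~Madiman, J.~Melbourne, and C.~Roberto.
\newblock Four function theorems through optimal transport and entropic analogs.
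\newblock arXiv:2512.19003, 2025.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
\newblock {\em Inequalities: theory of majorization and its applications}.
\newblock Springer, New York, second edition, 2011.

\bibitem{mccullagh}
P.~McCullagh.
\newblock An asymptotic approximation for the permanent of a doubly stochastic matrix.
\newblock {\em J. Stat. Comput. Simul.}, 84:404--414, 2014.

\bibitem{pinelis}
I.~Pinelis.
\newblock Generalized semimodularity: order statistics.
\newblock arXiv:1902.05520, 2019.

\bibitem{RS92}
Y.~Rinott and M.~Saks.
\newblock On FKG-type and permanental inequalities.
\newblock In {\em Stochastic inequalities}, volume~22 of {\em IMS Lecture Notes Monogr. Ser.}, pages 332--342. Inst. Math. Statist., Hayward, CA, 1992.

\bibitem{RS93}
Y.~Rinott and M.~Saks.
\newblock Correlation inequalities and a conjecture for permanents.
\newblock {\em Combinatorica}, 13(3):269--277, 1993.

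\bibitem{sinkhorn}
R.~Sinkhorn.
\newblock A relationship between arbitrary positive matrices and doubly stochastic matrices.
\newblock {\em Ann. Math. Statist.}, 35:876--879, 1964.

\end{thebibliography}

\end{document}
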